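# A SHORT PROOF OF THE QUADRATIC CONVERGENCE OF A BERNOULLI-LIKE ALGORITHM FOR MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given of the convergence theorem for the Bernoulli-like algorithm of He, Meini, Rhee and Sohraby. The setting is that of irreducible, positive recurrent M/G/1 type Markov chains whose finitely many coefficients have an irreducible stochastic sum. The rate is read off a single vector inequality, which is started by a Perron vector and preserved by each step. No auxiliary matrix equation is solved and no zeros are counted. The same inequality shows that the unshifted algorithm cannot break down, and gives an explicit error bound.

**Key words.** polynomial matrix equations, Markov chains, cyclic reduction, Perron vector, quadratic convergence.

**AMS subject classifications.** 15A24, 60J22, 65F15.

## 1. Introduction.

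We give a short convergence proof for the algorithm proposed in [11] to approximate the minimal nonnegative solution $G$ of

$$X=\sum_{i=0}^{n}A_iX^i. \tag{1.1}$$

Here $n\ge2$, the $m\times m$ matrices $A_i$ are nonnegative, and their sum is irreducible and stochastic, with stationary vector $\boldsymbol\pi$. As in [11], the underlying M/G/1 type Markov chain is taken to be irreducible and positive recurrent. We use this assumption only through the classical drift condition

$$\mu:=\boldsymbol\pi^{\mathrm T}\sum_{i=1}^{n}iA_i\boldsymbol 1<1, \tag{1.2}$$

where $\boldsymbol 1$ is the vector of ones (see [13] or Appendix A). Put

$$A(z)=\sum_{i=0}^n z^iA_i,\qquad a(z)=\det(zI-A(z)),\qquad \sigma=1/\min\{|z|:\ |z|>1,\ a(z)=0\},$$

with $\sigma=0$ if $a(z)$ has no zero outside the closed unit disk.

The error of the algorithm is governed by a sequence of matrices $V^{(k)}$. The convergence theorem [11, Theorem 2.3] states that $\|V^{(k)}\|=O((\sigma+\epsilon)^{2^k})$. It presupposes that certain matrices $Y^{(k)}$ are nonsingular, a property left unproved in [11].

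The proof in [11] rests on the spectral theory of [6] and on the convergence theory of cyclic reduction [2, 4]. With these references unfolded, it has four parts:

1. an auxiliary quadratic matrix equation is shown to have a minimal solution $\hat R$;
2. the spectral radius of $\hat R$ is identified with $\sigma$ by locating and counting zeros;
3. $V^{(k)}$ is expressed in terms of $\hat R^{2^k}$ and the other iterates;
4. those iterates are shown to be bounded.

Later treatments of cyclic reduction and doubling algorithms, such as [3, Chapter 7], [5] and [14, Theorem 3.1], also obtain the rate from powers of solutions of matrix equations.

Here we dispense with the first three parts, by the following observation. If the boundedness argument is carried out with weights, then it bounds $t^{2^k}V^{(k)}$, where $t$ can be taken arbitrarily close to $1/\sigma$. This is already the theorem. The only outside tool is the Perron–Frobenius theorem for the $m\times m$ matrix $A(r)$.

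The ingredients have precedents. The link with cyclic reduction is due to [11, Remark 2.2], and is rederived below. Excluding breakdown by M-matrix arguments, in particular by carrying a positive vector through the iteration, is a known technique [5, 7, 8, 14]. The closest antecedent of our weighted inequality is its Hermitian analogue, in the positive definite ordering, used for overdamped quadratic eigenvalue problems by Guo and Lancaster [10] and by Guo, Higham and Tisseur [9]. Weighting by a Perron vector of $A(r)$ is the exponential change of measure for Markov additive processes [1]. Our contribution is to combine these ideas so that one induction yields both nonsingularity and the rate $\sigma$.

Section 2 contains the algorithm and the whole proof of the convergence theorem. The later sections draw consequences: Section 3 bounds the error in $G$, Section 4 treats the dual equation of G/M/1 type chains, and Section 5 evaluates the bound on an example. Appendix A recalls the background facts. The displacement structure and the shifting technique of [11] are not considered.

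## 2. The convergence theorem for G.

Inequalities are entrywise, and a strict inequality is strict in every entry. We repeatedly use the following fact:

$$\text{if } Y\le I \text{ and } Y\boldsymbol x>0 \text{ for some } \boldsymbol x>0, \text{ then } Y^{-1} \text{ exists and is nonnegative.} \tag{2.1}$$

Indeed, $P=I-Y\ge0$ satisfies $P\boldsymbol x<\boldsymbol x$, so $\rho(P)<1$ and $Y^{-1}=\sum_{j\ge0}P^j$.

The algorithm first replaces the coefficients by $B_1=0$ and $B_i=(I-A_1)^{-1}A_i$ for $i\neq1$. This leaves the solutions of (1.1) unchanged. We write $B(z)=\sum_i z^iB_i$, and let $\boldsymbol e_1=[I_m,0,\dots,0]^{\mathrm T}$ have $n-1$ blocks. Starting from

$$W^{(0)}=I_m,\qquad \boldsymbol d^{(0)}=\boldsymbol s^{(0)}=0,\qquad
V^{(0)}=\begin{bmatrix}B_2&B_3&\dots&B_n\\ I_m&0&\dots&0\\ &\ddots&\ddots&\vdots\\ 0&&I_m&0\end{bmatrix},$$

one computes

$$\begin{aligned}
\boldsymbol d^{(k+1)}&=\boldsymbol d^{(k)}-V^{(k)}(Y^{(k)})^{-1}\boldsymbol e_1B_0W^{(k)},\\
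W^{(k+1)}&=W^{(k)}\boldsymbol e_1^{\mathrm T}(Y^{(k)})^{-1}\boldsymbol e_1B_0W^{(k)},\\
V^{(k+1)}&=V^{(k)}(Y^{(k)})^{-1}V^{(k)},\\
\boldsymbol s^{(k+1)\mathrm T}&=\boldsymbol s^{(k)\mathrm T}-W^{(k)}\boldsymbol e_1^{\mathrm T}(Y^{(k)})^{-1}V^{(k)},
\end{aligned}\tag{2.2}$$

where $Y^{(k)}=I+\boldsymbol d^{(k)}\boldsymbol e_1^{\mathrm T}+\boldsymbol e_1B_0\boldsymbol s^{(k)\mathrm T}$.

Set $F^{(k)}=\boldsymbol e_1B_0W^{(k)}\boldsymbol e_1^{\mathrm T}$. Substituting (2.2) in the definitions of $F^{(k+1)}$ and $Y^{(k+1)}$ gives

$$F'=FY^{-1}F,\qquad V'=VY^{-1}V,\qquad Y'=Y-VY^{-1}F-FY^{-1}V. \tag{2.3}$$

Here and below, a symbol without superscript refers to step $k$, and a prime to step $k+1$.

For $t\ne0$ define

$$M^{(k)}=t^{-2^k}F^{(k)}+t^{2^k}V^{(k)}.$$

In the product $MY^{-1}M$ the weights are squared in the two pure terms and cancel in the two mixed terms. Hence (2.3) gives

$$Y'-M'=Y-MY^{-1}M. \tag{2.4}$$

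**THEOREM 2.1.** *Let $A_0,\dots,A_n$ be any nonnegative matrices, and suppose that $A(r)\boldsymbol u<r\boldsymbol u$ for some number $r>0$ and some vector $\boldsymbol u>0$. Then $I-A_1$ and all the matrices $Y^{(k)}$ are nonsingular, and*

$$V^{(k)}\ge0,\qquad V^{(k)}\boldsymbol x\le r^{-2^k}\boldsymbol x,\qquad\text{where}\quad \boldsymbol x=\begin{bmatrix}\boldsymbol u\\ r\boldsymbol u\\ \vdots\\ r^{n-2}\boldsymbol u\end{bmatrix}.$$

*Proof.* Since $A_1\boldsymbol u<\boldsymbol u$, (2.1) gives $(I-A_1)^{-1}\ge0$. Thus $B_i\ge0$ and

$$r\boldsymbol u-B(r)\boldsymbol u=(I-A_1)^{-1}(r\boldsymbol u-A(r)\boldsymbol u)>0.$$

Take any $t<r$ so close to $r$ that $B(r)\boldsymbol u<t\boldsymbol u$. We show by induction that

$$F^{(k)}\ge0,\qquad V^{(k)}\ge0,\qquad Y^{(k)}\le I,\qquad M^{(k)}\boldsymbol x<Y^{(k)}\boldsymbol x. \tag{2.5}$$

For $k=0$ we have $Y^{(0)}=I$, and only the last inequality needs checking. The first block of $M^{(0)}\boldsymbol x$ is

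$$t^{-1}\Big(B_0+t^2\sum_{i=2}^n r^{i-2}B_i\Big)\boldsymbol u\le t^{-1}B(r)\boldsymbol u<\boldsymbol u,$$

and for $j\ge2$ its $j$-th block is $tr^{j-2}\boldsymbol u<r^{j-1}\boldsymbol u$.

Suppose that (2.5) holds at step $k$. By (2.1), $Y^{-1}$ exists and is nonnegative. So the next step is defined, and (2.3) preserves the first three inequalities. Moreover $Y^{-1}M\boldsymbol x\le\boldsymbol x$, and (2.4) yields

$$(Y'-M')\boldsymbol x=Y\boldsymbol x-MY^{-1}M\boldsymbol x\ge(Y-M)\boldsymbol x>0. \tag{2.6}$$

This proves (2.5). In particular $t^{2^k}V^{(k)}\boldsymbol x<Y^{(k)}\boldsymbol x\le\boldsymbol x$, and we let $t\to r$. □

It remains to supply $r$ and $\boldsymbol u$. For $r>0$ the matrix $A(r)$ is nonnegative and irreducible. Let $\lambda(r)$ be its Perron root, and let $\boldsymbol u(r)>0$ be its Perron vector with $\boldsymbol\pi^{\mathrm T}\boldsymbol u(r)=1$. Both are continuous in $r$, with $\lambda(1)=1$ and $\boldsymbol u(1)=\boldsymbol 1$.

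**THEOREM 2.2.** *Let $A(1)$ be irreducible and stochastic, and let $\mu<1$. Then $\sigma<1$, every $Y^{(k)}$ is nonsingular, and*

$$\|V^{(k)}\|=O\big((\sigma+\epsilon)^{2^k}\big)$$

*in every matrix norm, for each $\epsilon>0$ with $\sigma+\epsilon<1$.*

*Proof.* From $\boldsymbol\pi^{\mathrm T}A(1)=\boldsymbol\pi^{\mathrm T}$ we obtain

$$\frac{\lambda(r)-1}{r-1}=\boldsymbol\pi^{\mathrm T}\,\frac{A(r)-A(1)}{r-1}\,\boldsymbol u(r)\longrightarrow\mu\qquad(r\to1). \tag{2.7}$$

Hence $\lambda(r)<r$ for $r$ slightly larger than $1$. At such points $a(r)\neq0$, so $a(z)$ has finitely many zeros and $\sigma<1$. The equality $\lambda(r)=r$ implies $a(r)=0$, and therefore cannot occur for $1<r<1/\sigma$. By continuity, $\lambda(r)<r$ on this whole interval.

Now apply Theorem 2.1 with $r=1/(\sigma+\epsilon)$ and $\boldsymbol u=\boldsymbol u(r)$. It gives $V^{(k)}\ge0$ and $V^{(k)}\boldsymbol x\le(\sigma+\epsilon)^{2^k}\boldsymbol x$ for a fixed vector $\boldsymbol x>0$. Thus every entry of $V^{(k)}$ is $O((\sigma+\epsilon)^{2^k})$. □

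This completes the proof of [11, Theorem 2.3]. We have assumed neither the nonsingularity of $Y^{(k)}$ nor that $1$ is the only zero of $a(z)$ on the unit circle.

## 3. The error in G.

The approximation returned at step $k$ is $X^{(k)}=(I_m+\boldsymbol e_1^{\mathrm T}\boldsymbol d^{(k)})^{-1}B_0$. To estimate its error, put $T^{(k)}=I+\boldsymbol d^{(k)}\boldsymbol e_1^{\mathrm T}$. By (2.2),

$$T'=T-VY^{-1}F. \tag{3.1}$$

**THEOREM 3.1.** *Under the hypotheses of Theorem 2.1, $X^{(k)}$ is well defined, and the matrix $K^{(k)}=(T^{(k)})^{-1}V^{(k)}$ satisfies*

$$K^{(k)}\ge0,\qquad K^{(k)}\boldsymbol x\le r^{-2^k}\boldsymbol x. \tag{3.2}$$

*If $X$ solves (1.1) and $\boldsymbol g$ is the block column with entries $X,X^2,\dots,X^{n-1}$, then*

$$X-X^{(k)}=\boldsymbol e_1^{\mathrm T}K^{(k)}\boldsymbol gX^{2^k}. \tag{3.3}$$

*Proof.* Comparing (3.1) with (2.3) gives $Y\le T\le I$ at every step. Hence $T\boldsymbol x>t^{2^k}V\boldsymbol x$ by (2.5). So $T^{-1}\ge0$ by (2.1), and (3.2) follows as $t\to r$. Since $T$ is block lower triangular, its leading block is nonsingular and $X^{(k)}=\boldsymbol e_1^{\mathrm T}T^{-1}\boldsymbol e_1B_0$.

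With $H=X^{2^k}$, we claim that

$$WX=(I+\boldsymbol s^{\mathrm T}\boldsymbol g)H,\qquad T\boldsymbol g=\boldsymbol e_1B_0+V\boldsymbol gH. \tag{3.4}$$

For $k=0$ this restates (1.1). If (3.4) holds at step $k$, then

$$Y\boldsymbol gH=T\boldsymbol gH+\boldsymbol e_1B_0\boldsymbol s^{\mathrm T}\boldsymbol gH=\boldsymbol e_1B_0WX+V\boldsymbol gH^2.$$

Multiplying on the left by $W\boldsymbol e_1^{\mathrm T}Y^{-1}$ and by $VY^{-1}$ gives, respectively,

$$WXH=W'X+(\boldsymbol s-\boldsymbol s')^{\mathrm T}\boldsymbol gH^2,\qquad V\boldsymbol gH=(T-T')\boldsymbol g+V'\boldsymbol gH^2.$$

Substituting (3.4) in the left-hand sides, we obtain (3.4) at step $k+1$. Finally, (3.3) is the second identity of (3.4) multiplied by $\boldsymbol e_1^{\mathrm T}T^{-1}$. □

For $X=G$, the identities (3.4) are the block rows of the pencil relation in [11, Theorem 2.1].

The minimal solution of (1.1) is the increasing limit of the iteration $Z_{j+1}=\sum_iA_iZ_j^i$ with $Z_0=0$. By induction on $j$, for $r>0$ and $\boldsymbol u>0$,

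$$A(r)\boldsymbol u\le r\boldsymbol u\quad\Longrightarrow\quad G\boldsymbol u\le r\boldsymbol u. \tag{3.5}$$

In particular $G\boldsymbol 1\le\boldsymbol 1$. Let $\kappa(r)$ be the ratio of the largest to the smallest entry of $\boldsymbol u(r)$.

**THEOREM 3.2.** *Under the hypotheses of Theorem 2.2, for $1<r<1/\sigma$ and all $k\ge0$ we have $X^{(k)}\le G$ and*

$$\|G-X^{(k)}\|_\infty\le\kappa(r)\,r^{-2^k},\qquad \|V^{(k)}\|_\infty\le\kappa(r)\,r^{n-2}\,r^{-2^k}.$$

*If $\sigma>0$, these bounds also hold for $r=1/\sigma$, so that both norms are $O(\sigma^{2^k})$.*

*Proof.* Use Theorems 2.1 and 3.1 with $X=G$, taking for $\boldsymbol u$ the multiple of $\boldsymbol u(r)$ whose smallest entry is $1$. Then $\boldsymbol gG^{2^k}\boldsymbol 1\le\boldsymbol 1\le\boldsymbol x$. By (3.2) and (3.3), $G-X^{(k)}\ge0$ and

$$(G-X^{(k)})\boldsymbol 1\le r^{-2^k}\boldsymbol u.$$

Likewise $V^{(k)}\boldsymbol 1\le r^{-2^k}\boldsymbol x$. For fixed $k$, both bounds are continuous in $r$, which gives the last assertion. □

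**REMARK 3.3** (The rate is exact). Suppose that $\sigma>0$, and fix $r\in(1,1/\sigma)$, $t$ and $\boldsymbol x$ as in Section 2. By (2.6), $Y^{(k)}\boldsymbol x\ge(I-M^{(0)})\boldsymbol x>0$, so the nonnegative matrices $(Y^{(k)})^{-1}$ are bounded. By (2.5), $\|F^{(k)}\|=O(t^{2^k})$.

Choose a zero $z$ of $a(z)$ with $|z|=1/\sigma$, and $\boldsymbol v\ne0$ with $B(z)\boldsymbol v=z\boldsymbol v$. Let $\boldsymbol w$ have blocks $\boldsymbol v,z\boldsymbol v,\dots,z^{n-2}\boldsymbol v$. Then

$$z^{2^k}V^{(k)}\boldsymbol w=Y^{(k)}\boldsymbol w-z^{-2^k}F^{(k)}\boldsymbol w.$$

This holds for $k=0$ by inspection, and for all $k$ by (2.4) with $z$ in place of $t$. The last term tends to zero, while $Y^{(k)}\boldsymbol w$ stays away from zero. Hence $\|V^{(k)}\|$ is of exact order $\sigma^{2^k}$.

## 4. The dual problem for R.

For a G/M/1 type chain one seeks the minimal nonnegative solution $R$ of $R=\sum_iR^iA_i$, and positive recurrence implies $\mu>1$ [12]. The algorithm is applied to the coefficients $A_i^{\mathrm T}$. Let $\theta$ be the largest modulus of a zero of $a(z)$ in the open unit disk, or $0$ if there is none.

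**THEOREM 4.1.** *Let $A(1)$ be irreducible and stochastic, and let $\mu>1$. Then the algorithm applied to the $A_i^{\mathrm T}$ does not break down, and $\|R^{\mathrm T}-X^{(k)}\|=O((\theta+\epsilon)^{2^k})$ for each $\epsilon>0$ with $\theta+\epsilon<1$.*

*Proof.* By (2.7), $\lambda(r)<r$ for $r$ slightly smaller than $1$. As in Theorem 2.2, this extends to $\theta<r<1$. For these $r$, Theorems 2.1 and 3.1 apply with the Perron vector of $A(r)^{\mathrm T}$. Letting $r\to1$ in (3.2) shows that the matrices $K^{(k)}$ are bounded. Applying (3.5) to the transposed equation with $r=\theta+\epsilon$ gives $\|R^{2^k}\|=O((\theta+\epsilon)^{2^k})$. Now use (3.3). □

**REMARK 4.2.** In [11, Section 4] the term $V^{(k)}\boldsymbol gX^{2^k}$, for $X=R^{\mathrm T}$, is estimated with the exponent $2\cdot2^k$. That exponent should be $2^k$. Take $m=1$, $n=2$ and $(A_0,A_1,A_2)=(q,0,p)$, where $p>q>0$ and $p+q=1$, so that $R=\theta=q/p$. Then (2.4) with $t=1$ gives $Y=F+V$ at every step, whence $V'-F'=V-F$. Thus $V^{(k)}\ge p-q$, and the term in question is at least $(p-q)\theta^{2^k+1}$.

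## 5. An example.

In [11, Example 1] we have $n=2$, and the row sums of $A_0,A_1,A_2$ are $w+\delta,w,w$, where $w=(1-\delta)/3$ and $0<\delta<1$. Hence $\boldsymbol u(r)=\boldsymbol 1$, $\kappa(r)=1$ and $\lambda(r)=\delta+w(1+r+r^2)$. The roots of $\lambda(r)=r$ are $1$ and $(1+2\delta)/(1-\delta)$. Theorem 3.2 becomes

$$\|G-X^{(k)}\|_\infty\le\Big(\frac{1-\delta}{1+2\delta}\Big)^{2^k}.$$

Table 5.1 compares the first $k$ for which this bound is below $10^{-12}$ with the iteration counts reported in [11, Table 6.1]. The latter use the same tolerance, applied to successive differences.

| $\delta$ | $10^{-1}$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ | $10^{-5}$ | $10^{-6}$ | $10^{-7}$ | $10^{-8}$ |
|---|---|---|---|---|---|---|---|---|
| From the bound | 7 | 10 | 14 | 17 | 20 | 24 | 27 | 30 |
| Reported in [11] | 8 | 11 | 14 | 17 | 21 | 24 | 27 | 29 |

TABLE 5.1. *Predicted and reported numbers of steps for the unshifted algorithm.*

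## Appendix A. Perron vectors and the drift condition.

The Perron–Frobenius theorem is used in the following form: the spectral radius of an irreducible nonnegative matrix is a simple eigenvalue, and has a positive eigenvector. Because the eigenvalue is simple, it and its normalized eigenvector depend continuously on the matrix.

For completeness we recall why positive recurrence implies (1.2). Away from the boundary, the level of an M/G/1 type chain changes by $i-1$ according to the block $A_i$. If the chain is irreducible and positive recurrent, the mean time to descend one level is finite from each of the $m$ phases. Let $c$ be the largest of these means.

Run the same transitions on all integer levels, and let $\tau_\ell\ge\ell$ be the time needed to descend $\ell$ levels. Then $\mathrm E\,\tau_\ell\le c\ell$. By the ergodic theorem for finite Markov chains, the average level increment tends to $\mu-1$ almost surely, so $\ell/\tau_\ell\to1-\mu$. Bounded convergence and Jensen's inequality give

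$$1-\mu=\lim_{\ell\to\infty}\mathrm E(\ell/\tau_\ell)\ge1/c>0.$$

## REFERENCES

[1] S. ASMUSSEN, *Applied Probability and Queues*, 2nd ed., Springer, New York, 2003.

[2] D. A. BINI, L. GEMIGNANI, AND B. MEINI, *Computations with infinite Toeplitz matrices and polynomials*, Linear Algebra Appl., 343/344 (2002), pp. 21–61.

[3] D. A. BINI, G. LATOUCHE, AND B. MEINI, *Numerical Methods for Structured Markov Chains*, Oxford University Press, 2005.

[4] D. A. BINI AND B. MEINI, *On the solution of a nonlinear matrix equation arising in queueing problems*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 906–926.

[5] C.-R. CHEN, R.-C. LI, AND C.-F. MA, *Highly accurate doubling algorithm for quadratic matrix equation from quasi-birth-and-death process*, Linear Algebra Appl., 583 (2019), pp. 1–45.

[6] H. R. GAIL, S. L. HANTLER, AND B. A. TAYLOR, *Spectral analysis of M/G/1 and G/M/1 type Markov chains*, Adv. in Appl. Probab., 28 (1996), pp. 114–165.

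[7] G. GU, W. LI, AND R.-C. LI, *Highly accurate Latouche–Ramaswami logarithmic reduction algorithm for quasi-birth-and-death process*, J. Math. Study, 55 (2022), pp. 180–194.

[8] C.-H. GUO, *Comments on a shifted cyclic reduction algorithm for quasi-birth-death problems*, SIAM J. Matrix Anal. Appl., 24 (2003), pp. 1161–1166.

[9] C.-H. GUO, N. J. HIGHAM, AND F. TISSEUR, *Detecting and solving hyperbolic quadratic eigenvalue problems*, SIAM J. Matrix Anal. Appl., 30 (2009), pp. 1593–1613.

[10] C.-H. GUO AND P. LANCASTER, *Algorithms for hyperbolic quadratic eigenvalue problems*, Math. Comp., 74 (2005), pp. 1777–1791.

[11] C. HE, B. MEINI, N. H. RHEE, AND K. SOHRABY, *A quadratically convergent Bernoulli-like algorithm for solving matrix polynomial equations in Markov chains*, Electron. Trans. Numer. Anal., 17 (2004), pp. 151–167.

[12] M. F. NEUTS, *Matrix-Geometric Solutions in Stochastic Models: An Algorithmic Approach*, Johns Hopkins University Press, Baltimore, 1981.

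[13] M. F. NEUTS, *Structured Stochastic Matrices of M/G/1 Type and Their Applications*, Marcel Dekker, New York, 1989.

[14] G. T. NGUYEN AND F. POLONI, *Componentwise accurate fluid queue computations using doubling algorithms*, Numer. Math., 130 (2015), pp. 763–792; theorem numbering as in arXiv:1406.7301.
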